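# The Minimax Regret of Selecting a State Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with $N$ candidate state representations, one of which turns the environment into a communicating MDP with $S$ states, $A$ actions and diameter $D$. For large horizons $T$, we show that the minimax regret is $\widetilde\Theta(\sqrt{DSANT})$, which proves the conjecture that the factor $\sqrt N$ is unavoidable. For fixed $S\ge2$, $A\ge 4$ and $D\ge S$, we determine the minimax regret for all $N$ and $T$: it is $\widetilde\Theta(\min\{T,\sqrt{NT},T^{S/(S+1)}(\ln N)^{1/(S+1)}\})$.

## 1 Introduction

Maillard et al. (2011) posed the problem of learning with $N$ maps from histories to states, of which an unknown one is Markov, and obtained regret of order $T^{2/3}$. Maillard et al. (2013) gave a bound of order $\sqrt T$ and conjectured that its factor $\sqrt N$ is optimal. Ortner et al. (2019) proved the bound $\widetilde O(DS\sqrt{ANT})$ and left the right dependence on $N$ open. All these bounds are vacuous once $N\ge T$, while the lower bound $\Omega(\sqrt{DSAT})$ of Jaksch et al. (2010) does not involve $N$.

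In episodic problems, polylogarithmic dependence on $N$ is impossible if the number of states may grow with $\ln N$ (Modi et al., 2020). It is possible if observations are drawn independently given the state (Du et al., 2019). Neither result covers a fixed number of states with arbitrary observations.

We prove the conjecture and find where it stops holding. With $S$ states, the regret grows as $\sqrt N$ until $N\approx T^{(S-1)/(S+1)}$, and only as $(\ln N)^{1/(S+1)}$ afterwards.

## 2 Preliminaries

At time $t$ the learner has seen the history $\tau_t=(o_1,a_1,r_1,\dots,o_t)$ and picks $a_t$ from a set $\mathcal A$ of $A$ actions. The environment draws a reward $r_t\in[0,1]$ and an observation $o_{t+1}$ from a law that may depend on all of $(\tau_t,a_t)$.

A *representation* $\phi$ maps histories to a finite set $\mathcal S_\phi$. It is *Markov* if the law of $(r_t,\phi(\tau_{t+1}))$ given $(\tau_t,a_t)$ depends only on $(\phi(\tau_t),a_t)$. It then induces an MDP, with mean rewards $r(x,a)$ and transitions $p(\cdot|x,a)$.

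An MDP has diameter at most $D\ge1$ if every state can be reached from every other in at most $D$ expected steps. In this case its optimal gain $g^\star$ is constant, and some $h^\star$ with values in $[0,D]$ satisfies (Bartlett and Tewari, 2009; Jaksch et al., 2010)

$$g^\star+h^\star(x)=\max_a\{r(x,a)+p(\cdot|x,a)^\top h^\star\}.\tag{1}$$

**Learning Problem.** The learner knows $T\ge2$, $D$ and a set $\Phi$ of at most $N$ representations, each with at most $S$ states. Some unknown $\phi^\star\in\Phi$ is Markov with diameter at most $D$, and we write $x_t=\phi^\star(\tau_t)$. Nothing is assumed about the other representations. The regret is $Tg^\star-\mathbb E\sum_{t\le T}r_t$.

The *minimax regret* $\mathcal R$ is the supremum over finite observation sets and sets $\Phi$, of the infimum over learners, of the supremum of the regret over such environments. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(DSAT)$, but never of $\ln N$.

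## 3 SELECT and REFINE

SELECT competes with the best of $J$ algorithms. It receives a nondecreasing function $B\ge0$ and, for each $n\le T$, a list of at most $J$ algorithms for horizon $n$. Let

$$W(n)=5\sqrt{3Dn\ln T},\quad Z(n)=2\big(B(n)+W(n)+1\big),\quad m=\lceil2\log_2T\rceil,\quad \bar n=\lceil T/J\rceil .$$

An *$(n,\gamma)$-run* starts an algorithm afresh at the current history. The run *fails* and stops as soon as its first $k$ rewards sum to less than $\gamma k-Z(n)$. It *succeeds* if it completes $n$ steps without failing.

An *$(n,\gamma)$-sweep* goes through the list for horizon $n$. It repeats runs of the current algorithm, and moves to the next algorithm after $m$ consecutive failures.

> **Figure 1: SELECT.**
>
> **Initialization:** $u=1$, $\Delta=1$.
>
> 1. **While** some $n\le\bar n$ satisfies $6Z(n)\le n\Delta$:
>    - With the smallest such $n$, do an $(n,u-\Delta/3)$-sweep, stopping at the first success.
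>    - If there was no success, set $u\leftarrow u-\Delta/3$.
>    - Set $\Delta\leftarrow2\Delta/3$.
> 2. Do an $(\bar n,u-\Delta)$-sweep until time $T$. If the list runs out, play arbitrarily.

REFINE learns to predict a few bits of the hidden state $x_t$, each defined by an experiment.

A *rounding of width $d$* is a map $[0,1]\to\{0,1\}$ that returns the $i$-th binary digit of $\lfloor(q+10dj)/(100Sd)\rfloor$ at input $q$. Here $0\le j<10S$ and $0\le i\le\log_2(2/d)$ are integers.

Fix a power of two $\varepsilon\le1/2$. A *plan* consists of $K\le S-1$ tests, a rule $\pi:\{0,1\}^K\to\mathcal A$ and a scale $\kappa\ge2\varepsilon$. Test $k$ plays an action $\alpha_k$ for $\ell_k$ steps. It has a rounding $R_k$ of width $d_k\le1$ and a variance parameter $\sigma_k^2$. There are two kinds of test.

- The outcome of a *reward test* is the average of its $\ell_k$ rewards.
- A *label test* has $\ell_k=1$ and a set $E_k\subseteq\{0,1\}^{k-1}$. Its outcome is $\mathbf 1\{(b_1(x'),\dots,b_{k-1}(x'))\in E_k\}$, where $x'$ is the next state.

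The bits are defined recursively by $b_k(x)=R_k(q_k(x))$, where $q_k(x)$ is the mean outcome of test $k$ started in $x$. We call $b(x)=(b_1(x),\dots,b_K(x))$ the *label* of $x$. We require $\ell_k,d_k,\sigma_k^2,\kappa$ to be powers of two in $[\varepsilon/(200SD),\,200SD/\varepsilon]$.

For each test, REFINE keeps weights $w_f$, initially uniform, on the class

$$\mathcal F_k=\{v\circ\phi:\ \phi\in\Phi,\ v:\mathcal S_\phi\to\{0,d_k,2d_k,\dots,1\}\}.$$

Let $s_k$ be the odd continuous function that is $0$ on $[0,2d_k]$, linear on $[2d_k,3d_k]$ and $1$ beyond. The prediction $\hat q_k(\tau)$ is the smallest $q\in[0,1]$ with

$$\textstyle\sum_{f\in\mathcal F_k}w_f\,s_k(f(\tau)-q)=0.\tag{2}$$

It exists because the sum is nonnegative at $q=0$ and nonpositive at $q=1$. The predicted bit is $\hat b_k(\tau)=R_k(\hat q_k(\tau))$. Let $\eta_k=d_k/(2\sigma_k^2+2d_k^2)$, and let $[z]$ denote $z$ clipped to $[-1/2,1/2]$.

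> **Figure 2: REFINE.**
>
> **For** epochs $e=1,2,\dots$, with $\tau$ the current history:
>
> 1. Set $p_e=1/2$ if the previous epoch was a test, and $p_e=\varepsilon/\kappa$ otherwise. If $K=0$, set $p_e=0$.
> 2. With probability $1-p_e$, play $\pi(\hat b(\tau))$ for one step.
> 3. Otherwise, execute a uniformly random test $k$, then:
>    - Compute its outcome $\hat Y$. In a label test, use the predicted bits at the new history in place of the true ones.
>    - For $f\in\mathcal F_k$, set $w_f\leftarrow w_f\big(1+s_k(f(\tau)-\hat q_k(\tau))\,[\eta_k(\hat Y-\hat q_k(\tau))]\big)$.

**Regret Bounds.** The first result gives the joint dependence on all parameters when $T$ is large.

**Theorem 1.** *For all parameters, $\mathcal R\le\widetilde O\big(\sqrt{DSANT}+N\,\mathrm{poly}(D,S,A)\big)$. Moreover, there is a numerical constant $c>0$ such that*

$$\mathcal R\ge c\sqrt{DSANT}$$

*whenever $S\ge6$, $A\ge4$, $N\ge36$, $D\ge\max\{72,2\log_2S\}$ and $T\ge DSAN^3$.*

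**Theorem 2.** *Fix $S\ge2$, $A\ge4$ and $D\ge S$. For all $N,T\ge2$,*

$$\mathcal R=\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{NT},\ T^{\frac S{S+1}}(\ln N)^{\frac1{S+1}}\Big\}\Big).$$

*The hidden constants and powers of $\ln T$ depend only on $S,A,D$. The upper bound holds for all $A$ and $D$.*

Theorem 1 improves the leading term of Ortner et al. (2019) by $\sqrt{DS}$. Theorem 2 shows that two states already force the factor $\sqrt N$. It also shows that sublinear regret remains possible with $\exp(T^{0.99})$ representations. We have not optimized its constants, which grow very quickly with $S$.

## 4 Regret analysis for SELECT and REFINE

The upper bounds rest on three facts.

1. No learner beats $ng^\star$ by much more than $\sqrt{Dn}$. Rewards therefore certify lower bounds on $g^\star$, even when they are collected with a wrong representation.
2. A test of width $\varepsilon$ multiplies the number of errors in its training labels by $1/\varepsilon$, rather than $1/\varepsilon^2$.
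3. Each test splits a class of states, and a long first test makes the first two splits as cheap as one.

Discarding candidates whose rewards fall short is standard (Maillard et al., 2011, 2013; Azar et al., 2013; Ortner et al., 2019; Masoumian and Wright, 2024), and the upper bound of Thm. 1 is the least novel part of this work. Splitting classes is the partition refinement of Givan et al. (2003). Our aggregated MDP is in the spirit of Givan et al. (2000). The predictor combines defensive forecasting (Vovk et al., 2005), the Prod update (Cesa-Bianchi et al., 2007) and truncation as in Catoni (2012).

### 4.1 From $J$ algorithms to one: Searching for the gain

Fruit et al. (2020) showed that the variances of the bias along $n$ steps add up to order $Dn$ rather than $D^2n$. We use an exponential form of this fact.

**Lemma 3.** *For any learner, history, $n\ge1$ and $\iota\ge1$, the next $n$ rewards sum to more than $ng^\star+5\sqrt{Dn\iota}$ with probability at most $e^{-\iota}$.*

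*Proof.* The claim is trivial if $n\le\max\{D,\iota\}$. Otherwise let $\lambda=\sqrt{\iota/(Dn)}\le1$, $X_t=r_t-g^\star$ and $h_t=h^\star(x_t)$. Write $\mathbb E_t$ for the expectation given $(\tau_t,a_t)$. By (1), $\mathbb E_t[X_t+h_{t+1}]\le h_t$.

We have both $e^{\lambda X_t}\le1+\lambda X_t+\lambda^2$ and $e^{\lambda X_t}\le1+2\lambda$. Hence

$$\mathbb E_t\big[e^{\lambda X_t}(1+\lambda h_{t+1})\big]\le1+\lambda h_t+3\lambda^2D\le(1+\lambda h_t)e^{3\lambda^2D}.$$

Iterating gives $\mathbb E\,e^{\lambda\sum_tX_t}\le e^{\lambda D+3\lambda^2Dn}$. Markov's inequality concludes, since $D+3\lambda Dn+\iota/\lambda\le5\sqrt{Dn\iota}$. ∎

**Lemma 4.** *Suppose that for each $n\le T$, some listed algorithm has $n$-step regret at most $B(n)$ from every starting history. Then SELECT has regret $O(JZ(\bar n)\ln^2T)$.*

*Proof.* Call that algorithm good. Let $G_k$ be the sum of its first $k$ rewards when it is not stopped. Then

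$$0\le\max_{0\le k\le n}(kg^\star-G_k)=(ng^\star-G_n)+\max_{0\le k\le n}\big(G_n-G_k-(n-k)g^\star\big).$$

By Lem. 3 with $\iota=3\ln T$, the right side has expectation at most $B(n)+W(n)+1=Z(n)/2$. So a run of the good algorithm at a level $\gamma\le g^\star$ fails with conditional probability at most $1/2$.

By union bounds, both of the following hold with probability at least $1-2/T$:

- The good algorithm never fails $m$ times in a row at a level $\gamma\le g^\star$.
- No $n$ consecutive rewards sum to more than $ng^\star+W(n)$, for any $n$.

The complement contributes at most $2$ to the regret, so we work on this event.

We check that $g^\star\in[u-\Delta,u]$ throughout. A success in step 1 gives $g^\star\ge u-\Delta/3-2Z(n)/n\ge u-2\Delta/3$. A sweep without success gives $g^\star<u-\Delta/3$. In both cases the update preserves the interval property. Consequently, a run of $k$ steps loses at most $k\Delta+Z(\bar n)+1$ against $kg^\star$.

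Step 1 makes $O(\ln T)$ sweeps, each with at most $Jm$ runs. Minimality of $n$ gives $n\Delta\le6Z(\bar n)+1$, so each run loses $O(Z(\bar n))$.

In step 2 we have $T\Delta\le J\bar n\Delta\le6JZ(\bar n)$. There are at most $J$ successes and fewer than $J$ changes of algorithm. So there are at most $2Jm$ runs, and the claim follows. ∎

### 4.2 From $N$ to $\ln N$: Predicting the labels

In the rest of Sec. 4, $C$ denotes constants that depend only on $S,A,D$.

**Lemma 5.** *Suppose the true outcome $Y$ of test $k$ has variance at most $\sigma_k^2$ from every state. Among the executions of this test in the first $n$ epochs, let $M$ count those with $|\hat q_k-q_k(x)|>4d_k$ at their start, and let $Q$ count those with $\hat Y\ne Y$. Then*

$$\mathbb EM\le4(1+\sigma_k^2/d_k^2)\ln|\mathcal F_k|+4\,\mathbb EQ/d_k.$$

*Proof.* We drop the index $k$. Pick $f^\star\in\mathcal F$ within $d$ of $q\circ\phi^\star$. For each execution let $s=s_k(f^\star(\tau)-\hat q)$ and $\zeta=\mathrm{sign}(s)$. If $s\ne0$, then $\zeta(q(x)-\hat q)\ge d$. If $|q(x)-\hat q|>4d$, then $|s|=1$.

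By (2), updates preserve the total weight. Summing over executions therefore gives

$$\textstyle\sum\ln\big(1+s[\eta(\hat Y-\hat q)]\big)\le\ln|\mathcal F|.$$

The function $\chi(z)=[z]-[z]^2$ is nondecreasing and $2$-Lipschitz, and it satisfies $\chi(z)\ge z-z^2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, each summand is at least

$$|s|\,\chi\big(\zeta\eta(\hat Y-\hat q)\big)\ \ge\ |s|\,\chi\big(\zeta\eta(Y-q(x))+\eta d\big)-2\eta\mathbf 1\{\hat Y\ne Y\}.$$

Given the past, the first term on the right has mean at least $|s|(\eta d-\eta^2(\sigma^2+d^2))=|s|\eta d/2$. Thus $(\eta d/2)\,\mathbb EM\le\ln|\mathcal F|+2\eta\,\mathbb EQ$. ∎

Define the *cost* of test $k$ by

$$c_k=1+\frac{\sigma_k^2}{d_k^2}+\frac{\mathbf 1\{k\text{ is a label test}\}}{d_k}\sum_{j<k}c_j .$$

A plan is *good* if the following hold for all states $x$ and tests $k$.

- **(P1)** The outcome has variance at most $\sigma_k^2$, and $R_k$ is constant within distance $4d_k$ of $q_k(x)$.
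- **(P2)** One function $h$ with values in $[0,\kappa]$ satisfies $r(x,a)+p(\cdot|x,a)^\top h-h(x)\ge g^\star-C\varepsilon$ for $a=\pi(b(x))$.
- **(P3)** $\ell_k(g^\star-r(x,\alpha_k))\le\kappa$, and $g^\star-r(x,a)\le\kappa$ for every action $a$ used by $\pi$.
- **(P4)** $\kappa^2\sum_kc_k\le C\varepsilon^{-(S-1)}$.

**Lemma 6.** *Let $\Lambda=\ln(3NT)$ and $\varepsilon\ge1/T$. With a good plan, REFINE has $n$-step regret at most $C(\varepsilon n+\Lambda\varepsilon^{-S})$ from every starting history.*

*Proof.* Let $m_k=\mathbb E\sum_{e\le n}p_e\mathbf 1\{\hat b_k\ne b_k\text{ at the start of epoch }e\}$. The expected number of executions of test $k$ that start with a wrong bit $k$ is $m_k/K$. By (P1), all of them are counted by $M$ in Lem. 5.

A reward test has $Q=0$. In a label test, $\hat Y\ne Y$ means that some bit $j<k$ is wrong at the start of the next epoch. That epoch has $p_e=1/2$, so $\mathbb EQ\le1+2\sum_{j<k}m_j$. Since $\ln|\mathcal F_k|\le C\Lambda$, Lem. 5 and induction give $m_k\le C\Lambda c_k$.

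If $K\ge1$, then $p_e\ge\varepsilon/\kappa$. So the expected number of epochs $e\le n$ with a wrong label is at most $C(\kappa/\varepsilon)\Lambda\sum_kc_k$. The expected number $\nu$ of tests satisfies $\nu\le\varepsilon n/\kappa+\nu/2$, so $\nu\le2\varepsilon n/\kappa$.

Cut the trajectory after $n$ steps. Charge an epoch that leads from $x$ to $x'$ the amount $\sum_t(g^\star-r(x_t,a_t))+h(x)-h(x')$, where $t$ ranges over the epoch. The regret is at most $\kappa$ plus the expected total charge.

By (P2), a non-test epoch with a correct label has expected charge at most $C\varepsilon$. By (P3), any other epoch has charge at most $2\kappa$. The regret is therefore at most $\kappa+C\varepsilon n+C\Lambda\kappa^2\sum_kc_k/\varepsilon$, and (P4) concludes. ∎

### 4.3 From $N$ to $\ln N$: Finding a good plan

**Lemma 7.** *For $S\ge2$ and every power of two $\varepsilon\le 1/2$, every MDP with at most $S$ states and diameter at most $D$ has a good plan.*

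*Proof for $S\ge3$.* Let $\kappa$ be the least power of two that is at least $2D$, and let $\varepsilon'=100S\varepsilon$. Then (P3) needs checking only for tests longer than one step. A *class* is a nonempty set of all states with a given label.

*The aggregated MDP.* Given the current tests, consider the MDP whose states are the classes. Its actions in class $X$ are the pairs $(x,a)$ with $x\in X$. Such an action earns $r(x,a)$ and leads to the class of $x'\sim p(\cdot|x,a)$.

This MDP can simulate any policy of the original one, by sampling $x'$ conditionally on its class. So its diameter is at most $D$, and its gain $g^+$ is at least $g^\star$. By (1), there is a function $h$ with values in $[0,D]$, constant on classes, such that

$$g^++h(X)=\max_{x\in X,\,a}\{r(x,a)+p(\cdot|x,a)^\top h\}.\tag{3}$$

Let $\pi$ choose in each class the action of a maximizer.

*Ordinary splits.* Suppose two states of one class differ by at least $\varepsilon'$ under some action, either in mean reward or in the probability of entering some union of classes. By Lem. 9(a) in App. A, a one-step test with $d=\varepsilon$ and $\sigma^2=1$ separates them and satisfies (P1). We call this an *ordinary split*. If no ordinary split exists, (3) gives (P2) with error at most $(1+D)\varepsilon'$.

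It suffices to find tests of total cost at most $C\varepsilon^{-2}$ that either give (P2) or produce at least three classes. In the latter case, at most $S-3$ ordinary splits remain. Each multiplies the bound on the total cost by at most $C/\varepsilon$, which gives (P4).

Start with a single class. If no ordinary split exists, we are done. Otherwise a reward test produces two classes. If an ordinary reward split still exists, we obtain three classes at cost $C\varepsilon^{-2}$. So assume that, under every action, mean rewards vary by less than $\varepsilon'$ within each of the two classes.

*Two classes.* Name the classes $H$ and $L$ so that $v=h(H)-h(L)\ge0$ in (3). Let $\omega$ be the largest value of $|p(H|x,a)-p(H|y,a)|$ over actions $a$ and states $x,y$ in the same class. Then (P2) holds with error $\varepsilon'+v\omega$. So we may assume $v\omega>\varepsilon'$, which implies $\omega>\varepsilon'/D$.

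Let $(x_H,a)$ be a maximizer in (3) for $H$, and let $x_L$ maximize $r(\cdot,a)$ on $L$. By (3),

$$r(x_H,a)=g^++v\,p(L|x_H,a),\qquad r(x_L,a)\le g^+-v\,p(H|x_L,a).\tag{4}$$

Put $\delta=r(x_H,a)-r(x_L,a)\ge0$. Every state has $r(x,a)\ge g^\star-\delta-\varepsilon'$. If $\delta\le16\varepsilon'$, the constant rule $\pi=a$ satisfies (P2) with $h=0$. So assume $\delta>16\varepsilon'$.

By (4), from any state, action $a$ changes the class with probability at most $\delta/v+\omega\le2\delta\omega/\varepsilon'$.

*A long first test.* Replace the first test by a reward test that plays $a$ for $\ell$ steps, where $\ell$ is the largest power of two not exceeding $\max\{1,\varepsilon'/(16\delta\omega)\}$. Then

$$\ell\ge\varepsilon'/(32\delta\omega)\qquad\text{and}\qquad\ell\delta\le D.$$

The second inequality gives (P3).

The class changes during the first $\ell-1$ transitions with probability at most $1/8$. Hence

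$$q_1\ge r(x_H,a)-\varepsilon'-\delta/8\ \text{ on }H,\qquad q_1\le r(x_H,a)-\delta+(\delta+\varepsilon')/8\ \text{ on }L.$$

The two classes are thus separated by a gap of at least $\delta/2$. All mean rewards of $a$, and hence all values of $q_1$, lie in an interval of length $2\delta$.

By Lem. 9(b,c), this test recovers exactly the classes $H$ and $L$ and satisfies (P1), with $d_1>\delta/80$ and $\sigma_1^2\le1/\ell+4\delta^2$. Its cost is

$$c_1\le C\big(1+1/(\ell\delta^2)\big)\le C(1+\omega/\varepsilon^2).$$

As the second test, take the label test that attains $\omega$, with $\sigma_2^2=1$. By Lem. 9(a), it produces a third class with $d_2>\omega/(200S)$. Therefore

$$c_2\le C(\omega^{-2}+c_1/\omega)\le C\varepsilon^{-2}.\qquad∎$$

*Proof for $S=2$.* A one-state MDP needs no test. Otherwise call the states $H$ and $L$, with $v=h^\star(H)-h^\star(L)\ge0$. Let $a$ and $a'$ attain the maximum in (1) at $H$ and $L$ respectively. Put

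$$\delta=r(H,a)-r(L,a),\qquad\delta'=|r(H,a')-r(L,a')|.$$

As in (4), $\delta\ge v\,(p(L|H,a)+p(H|L,a))$. Moreover, $r(\cdot,a)\ge g^\star-\delta$ and $r(\cdot,a')\ge g^\star-v-\delta'$.

If $\delta\le2\varepsilon$, use the constant rule $a$, no test and $\kappa=1$. Otherwise let $\kappa$ be the least power of two that is at least $v+\delta+\delta'$. We separate the states by one test, using Lem. 9(a,c), and let $\pi$ play $a$ in $H$ and $a'$ in $L$. This gives (P1) and (P2).

- If $\delta'\ge v+\delta$, use the one-step reward test with action $a'$. Then (P3) holds, and $\kappa\le4\delta'$ gives $\kappa^2c_1\le C$.
- Otherwise play $a$ for $\ell$ steps, where $\ell$ is the largest power of two not exceeding $\max\{1,v/(4\delta)\}$. The state changes during the first $\ell-1$ transitions with probability at most $1/4$, so $q_1(H)-q_1(L)\ge\delta/2$. Also $\kappa/36\le\ell\delta\le\kappa$. Hence (P3) holds, and $\kappa^2c_1\le C\kappa^2(1+1/(\ell\delta^2))\le C(\kappa^2+\kappa/\delta)\le C/\varepsilon$. ∎

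### 4.4 Completing the upper bounds of Thms. 1 and 2

For MDPs with $S$ states, $A$ actions and bias span at most $D$, there is an algorithm with $n$-step regret $\widetilde O(\sqrt{DSAn}+\mathrm{poly}(D,S,A))$ from any initial state (Boone and Zhang, 2024). Give SELECT one copy of it for each $\phi\in\Phi$. Lem. 4 with $J=N$ proves the upper bound of Thm. 1. Together with $\mathcal R\le T$, it also gives the first two terms of Thm. 2.

For the third term, fix $n\le T$. Let $\varepsilon$ be the least power of two that is at least $(\Lambda/n)^{1/(S+1)}$. List one copy of REFINE for each plan, so that $J\le C(\ln T)^{4S}$. By Lems. 6 and 7, one copy has regret at most

$$B(n)=Cn^{S/(S+1)}\Lambda^{1/(S+1)}.$$

If $\varepsilon>1/2$, any algorithm meets this bound. Lem. 4 concludes. ∎

## 5 Lower bounds

Both proofs compare a family of laws $\mathbb P_i$ with a reference law $\mathbb P_0$. Suppose that $U_i\in[0,n]$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\beta\,\mathbb E_0U_i$, and that $\mathbb E_0U_i\le nq$ on average over $i$. Pinsker's and Jensen's inequalities give

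$$\mathrm{avg}_i\ \mathbb E_iU_i\le n\big(q+\sqrt{\beta nq/2}\big).\tag{5}$$

Surplus actions are always copies of existing ones.

### 5.1 The lower bound of Thm. 1

We attach a switch to the two-state chain of Jaksch et al. (2010). Let $S'$ be the largest power of two with $6S'\le S$, and set

$$A'=\lfloor(A-2)/2\rfloor,\quad d=D/36,\quad M=NS'A',\quad\varepsilon=\tfrac1{24}\sqrt{dM/T}\le\tfrac1{24N}.$$

The observation consists of a bit $z_t$, with $z_1=0$, and $N$ fresh fair bits $\xi_t^1,\dots,\xi_t^N$. The learner has a position $y\in\mathbb Z/S'\mathbb Z$. There are $N$ switches, initially off. The actions are as follows.

- A *move* $c\in\{0,1\}$ earns $z_t/2$, sets $y\leftarrow2y+c$ and turns all switches on.
- A *pull* $(j,c)\in[A']\times\{0,1\}$ earns $(1+z_t)/2$ and turns off every switch $i$ with $\xi_t^i\ne c$.

Representation $\phi_i$ returns $y$, $z_t$, and either "off" or $\xi_t^i$, according to whether switch $i$ is off or on.

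In environment $e=(i,y,j)$, a step is *special* if switch $i$ is on, the position is $y$ and the action is $(j,\cdot)$. At each step, with probability $1/d$, the bit $z$ is redrawn. The new bit has mean $1/2+\varepsilon$ if the step is special, and $1/2$ otherwise. Under $\mathbb P_0$ the mean is always $1/2$.

In environment $e$, the representation $\phi_i$ is Markov. Moving to $y$ and then always pulling $(j,\xi_t^i)$ shows that $g^\star\ge3/4+\varepsilon/2$.

*Diameter.* At most $\log_2S$ moves reach any position with the switch on. Pulls then bring $z$ to any desired value within $4d$ expected steps. One more step keeps this value and shows any desired $\xi^i$ with probability at least $1/4$. The switch can also be turned off in one step. So the diameter is at most $\log_2S+4(4d+1)\le D$.

*Regret.* Let $V$ count moves and $U_e$ count special steps. Summing the recursion for $\mathbb E_ez_t$ gives $\sum_t\mathbb E_ez_t\le T/2+\varepsilon\mathbb E_eU_e$. The regret in $e$ is therefore at least $\frac12\mathbb E_e[V+\varepsilon(T-U_e)]$.

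Modify the learner so that it never moves after its $\lceil\varepsilon T\rceil$-th move. The two learners differ only when $V\ge\varepsilon T$. So the original regret is at least $\frac\varepsilon2(T-\mathbb E_eU_e)$, where $U_e$ now refers to the modified learner.

*Few switches stay on.* Let $X_t$ be the number of switches that are on, and $G_t=\sqrt{X_t(X_t-1)}$. Two switches can both survive a pull only if their fresh bits agree, which has probability $1/2$. By Jensen's inequality,

$$\mathbb E_0G_{t+1}\le2^{-1/2}\,\mathbb E_0G_t+N\,\mathbb P_0(a_t\text{ is a move}).$$

Hence $\sum_t\mathbb E_0G_t\le4N(\varepsilon T+1)\le8T$. Since $X_t\le1+G_t$, we get $\sum_e\mathbb E_0U_e\le9T$.

Each special step contributes at most $8\varepsilon^2/d$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)$, by the inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Now (5) with $q=9/M\le1/4$ gives $\mathrm{avg}_e\,\mathbb E_eU_e\le T/2$. So some environment has regret at least $\varepsilon T/4=\sqrt{dMT}/96$. Finally, $dM\ge DSAN/2160$. ∎

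### 5.2 The lower bound of Thm. 2

We use a combination lock that advances at random times, as did Sekhari et al. (2021) for agnostic episodic learning. Here the lock needs shortcuts to have a small diameter. We make the shortcuts uninformative by correlating the observations.

There are $M$ locks, each with a state in $\{0,\dots,S-1\}$. Each observation contains one coin per lock, of mean $2\varepsilon$. The four actions act on a lock in state $x$ as follows.

- Action $a\in\{0,1\}$ adds the lock's next coin to $x$ modulo $S$ if $a\equiv x\pmod 2$. Otherwise it resets $x$ to $0$.
- Action *top* sets $x$ to $S-1$.
- Action *down* sets $x$ to $\max\{x-1,0\}$.

All locks start in the same state. A *joint period* begins after *top*, or at the start if the initial state is nonzero. During a joint period all coins are equal, so the locks share one state. The period ends when this state becomes $0$. At all other times, called *free*, the coins are independent.

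Actions *top* and *down* earn $0$. In environment $i$, the other two actions earn a Bernoulli reward of mean $1/2+\varepsilon\mathbf 1\{\text{lock }i\text{ is in state }S-1\}$. Under $\mathbb P_0$, the bonus $\varepsilon$ is paid only in state $S-1$ of a joint period.

Let $\phi_i$ be the state of lock $i$. Its coin always has conditional mean $2\varepsilon$, so $\phi_i$ is Markov in environment $i$. The diameter is at most $S$. Playing the parity of the state shows that $g^\star\ge1/2+\varepsilon/S$.

**Lemma 8.** *Let $n\ge8S$, $\lambda=\ln(Sn^2)$, $M\ge16S\lambda$ and*

$$\varepsilon=\frac1{32S}\min\Big\{\sqrt{M/(\lambda n)},\ n^{-1/(S+1)}\Big\}.$$

*If $i$ is uniform and the initial state is $x$, every learner has $n$-step regret at least $\varepsilon n/(2S)-\frac12\mathbf 1\{x\ne0\}$.*

*Proof.* Each bonus step in a joint period ends that period with probability at least $2\varepsilon$. A joint period thus yields an expected bonus of at most $1/2$, which is the reward lost by playing *top*. Let $U_i$ count the free times at which lock $i$ is in state $S-1$. The regret in environment $i$ is then at least

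$$\varepsilon n/S-\varepsilon\,\mathbb E_iU_i-\tfrac12\mathbf 1\{x\ne0\}.$$

Let $X_j$ be the number of locks in state $j$, and $\theta_j=(4\varepsilon)^jM+2\lambda$. We claim that, with probability at least $1-1/n$, we have $X_j\le\theta_j$ for all $j$ at all free times.

This holds when a free stretch begins, because all locks are then in state $0$. It always holds for $j=0$. Action *down* preserves it, because $\theta_j$ is decreasing. For $j\ge1$, the action with the parity of $j$ cannot increase $X_j$.

The action of the other parity empties state $j$ and refills it with $\mathrm{Bin}(X_{j-1},2\varepsilon)$ locks. By a Chernoff bound, this number exceeds $4\varepsilon\theta_{j-1}+\lambda\le\theta_j$ with probability at most $e^{-\lambda}$. A union bound over states and times proves the claim.

We may therefore apply (5) with $\beta=4\varepsilon^2$ and

$$q=(4\varepsilon)^{S-1}+2\lambda/M+1/n\le3/(8S).$$

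The choice of $\varepsilon$ gives $\varepsilon^2nq\le4/(32S)^2$, so $\sqrt{\beta nq/2}\le1/(8S)$. Hence $\mathrm{avg}_i\,\mathbb E_iU_i\le n/(2S)$. ∎

We now finish the proof. Below, $c$, $C_1$ and $n_0$ are positive constants that depend only on $S$.

*Moderate $N$.* Lem. 8 with $M=N$, $n=T$ and $x=0$ gives

$$\mathcal R\ge c\min\big\{\sqrt{NT/\ln T},\ T^{S/(S+1)}\big\}.$$

If the hypotheses of the lemma fail, this follows instead from the $\Omega(\sqrt T)$ bound for two-armed bandits (Lattimore and Szepesvári, 2020, Ch. 15). This settles Thm. 2 when $N=O(T)$ or $T=O(1)$.

*Large $N$.* Let $M=C_1T$, with the integer $C_1$ large enough that $M\ge16S\lambda$ and $\varepsilon=n^{-1/(S+1)}/(32S)$ in Lem. 8 for all $n\le T$. Assume $N\ge M$ and $T\ge n_0$. Cut time into

$$k=\min\{\lfloor\ln N/\ln M\rfloor,\lfloor T/n_0\rfloor\}$$

segments of length $n=\lfloor T/k\rfloor$.

Index representations and environments by $(i_1,\dots,i_k)\in[M]^k$, so there are at most $N$ of them. The representation follows the lock recursion, using coin $i_j$ in segment $j$ and coin $i_k$ in any leftover steps. At the start of each segment, the environment sets all $M$ locks to the current true state. Each representation is Markov in its own environment, with the same MDP as above.

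Draw the index uniformly. Then $i_j$ is independent of the earlier indices and of the history before segment $j$, so Lem. 8 applies to each segment. By (1), the leftover steps have regret at least $-S$. For $n_0$ large enough,

$$\mathcal R\ge k\Big(\frac{n^{S/(S+1)}}{64S^2}-\frac12\Big)-S\ge c\min\Big\{T,\ T^{\frac S{S+1}}\Big(\frac{\ln N}{\ln T}\Big)^{\frac1{S+1}}\Big\}.\qquad∎$$

## A Additional Results

Let $q$ map at most $S$ states to $[0,1]$. Call a rounding of width $d$ *safe* if it is constant within distance $4d$ of every value of $q$.

**Lemma 9.**

*(a) If $|q(x)-q(y)|\ge100Sd$, some safe rounding of width $d$ separates $x$ from $y$.*

*(b) Suppose the values of $q$ lie in an interval of length $2\delta$ and form two groups separated by a gap of at least $\delta/2$. Let $S\ge3$, and let $d$ be the power of two in $(\delta/80,\delta/40]$. Then some safe rounding of width $d$ equals $0$ on one group and $1$ on the other.*

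*(c) If the mean rewards of an action lie in an interval of length $\rho$, then the average reward of $\ell$ consecutive plays has variance at most $1/(2\ell)+\rho^2/2$.*

*Proof.* The integer $\lfloor(q+10dj)/(100Sd)\rfloor$ jumps only at points of $10d\,\mathbb Z$. Each such point is a jump for exactly one of the $10S$ shifts $j$.

(a) Each interval $[q(x)-4d,q(x)+4d]$ contains at most one point of $10d\,\mathbb Z$. So some shift has no jump in any of these intervals. For that shift, the integers at $q(x)$ and $q(y)$ differ, and hence they differ in some binary digit.

(b) The gap has length at least $20d$. It therefore contains a point of $10d\,\mathbb Z$ at distance at least $5d$ from both groups. Choose the shift that jumps there. The neighbouring jumps are at distance $100Sd>2\delta+4d$, so the last binary digit has the required properties.

(c) The average reward is the sum of two terms. The first is an average of $\ell$ martingale differences, with variance at most $1/(4\ell)$. The second is the average of the mean rewards, with variance at most $\rho^2/4$. The variance of the sum is at most twice the sum of these variances. ∎
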